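# A Nearly Tight ETH Lower Bound for Approximating Tucker Decompositions of Small Corank

Claude

*Autonomous unpublished manuscript*

## Abstract

Fahrbach and Ghadiri showed that the factor-$N$ guarantee of the higher-order singular value decomposition (HOSVD) is tight, using order-$N$ instances that discard one direction from each mode. We study how far any algorithm can improve this factor when at most $k$ directions per mode are discarded from a tensor with $S$ entries.

We prove that there is a constant $c>0$ such that, for every $N\ge3$, achieving ratio $1+c$ is NP-hard when $k$ is unrestricted. Under the Exponential Time Hypothesis (ETH), this ratio cannot be achieved in time $f(k)S^{O(k^{1-\gamma})}$ for any $\gamma>0$ and computable $f$. This is nearly tight: for fixed $N$, we give a randomized $(1+\varepsilon)$-approximation that runs in time $2^{\mathrm{poly}(k/\varepsilon)}S^{O(k/\varepsilon^2)}$ in real arithmetic. A second construction shows that, under Gap-ETH, the exponent of $S$ must be $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ even for $k=1$.

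## 1 Introduction

A Tucker decomposition compresses a tensor by keeping one subspace in each mode (Kolda and Bader, 2009). For $\mathcal X\in\mathbb R^{I_1\times\dots\times I_N}$ and multilinear rank $\mathbf r=(R_1,\dots,R_N)$, the optimal error is

$$L(\mathcal X,\mathbf r)=\min\big\|\mathcal X-\mathcal G\times_1A^{(1)}\times_2\cdots\times_NA^{(N)}\big\|_F^2,$$

where $\mathcal G\in\mathbb R^{R_1\times\dots\times R_N}$ and $A^{(n)}\in\mathbb R^{I_n\times R_n}$. An *$\alpha$-approximation* is a rank-$\mathbf r$ decomposition with squared error at most $\alpha L(\mathcal X,\mathbf r)$. The standard guarantee is the following.

**Theorem 1.1** (HOSVD upper bound; De Lathauwer et al., 2000). *HOSVD returns an $N$-approximation.*

Fahrbach and Ghadiri (2025) proved that the factor $N$ is tight for HOSVD and for its adaptive variants ST-HOSVD and HOOI. They asked whether some polynomial-time algorithm does better, or whether complexity theory forbids this.

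Their two examples truncate a $3\times\dots\times3$ tensor to rank $(2,\dots,2)$ and a $4\times\dots\times4$ tensor to rank $(3,\dots,3)$. The whole factor $N$ is therefore lost while discarding a single direction per mode. This suggests studying the problem in terms of its *corank* and *size*,

$$k=\max_n\,(I_n-R_n),\qquad S=I_1I_2\cdots I_N.$$

A small corank does not make the search space small. Even for $k=1$, we optimize over a product of spheres of unbounded dimension.

### 1.1 Our Contribution

We show that, under ETH, the corank essentially determines the exponent of $S$ needed for a near-optimal decomposition. Our main result is the lower bound.

**Theorem 1.2** (Corank lower bound). *There is an absolute constant $c>0$ such that the following hold for every $N\ge3$, even for tensors with entries in $\{0,1\}$ and with only two modes truncated.*

1. *Computing a $(1+c)$-approximation is NP-hard when the corank is unrestricted.*
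2. *Assuming ETH, no algorithm computes a $(1+c)$-approximation in time $f(k)S^{O(k^{1-\gamma})}$, for any $\gamma\in(0,1)$ and computable $f$.*

**Corollary 1.3** (Slowly growing corank). *Assume ETH, let $N\ge3$, and let $h$ be computable, nondecreasing and unbounded. No polynomial-time algorithm computes a $(1+c)$-approximation on all instances with $k\le h(S)$.*

The constant $c$ is small, and we do not optimize it. The published hardness results that we know of concern exact solutions or vanishing error:

- Hillar and Lim (2013) proved that best rank-one approximation is NP-hard.
- Song et al. (2019) proved that, under ETH, a rank-one $(1+\varepsilon)$-approximation needs time exponential in a power of $1/\varepsilon$.

Neither excludes a polynomial-time approximation scheme. Theorem 1.2 does so already for $N=3$, unless $\mathrm P=\mathrm{NP}$.

A second construction treats corank one, the setting of the Fahrbach–Ghadiri examples.

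**Theorem 1.4** (Corank-one lower bound). *The following hold for every $N\ge3$ on instances with $k=1$.*

1. *Assuming Gap-ETH, there is $c'>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm computes a $(1+\varepsilon)$-approximation in time $O\big(S^{\,c'/(\sqrt\varepsilon\log(1/\varepsilon))}\big)$.*
2. *Assuming ETH, no approximation scheme runs in time $2^{\mathrm{poly}(1/\varepsilon)}S^{O(\varepsilon^{-a})}$ with $0\le a<1/2$.*

Finally, we show that the exponent in Theorem 1.2 is nearly optimal.

**Theorem 1.5** (Upper bound). *Fix $N$. For all $k\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm computes a $(1+\varepsilon)$-approximation with probability at least $2/3$ in time $2^{\mathrm{poly}(k/\varepsilon)}S^{O(k/\varepsilon^2)}$. Time is measured in real arithmetic, with Gaussian samples and exact eigendecompositions at polynomial cost.*

For fixed order and bounded corank, this answers the question of Fahrbach and Ghadiri: the factor $N$ can be improved to $1+\varepsilon$. Corollary 1.3 rules out such a scheme for any computable bound on the corank that grows to infinity.

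### 1.2 Related Work

Song et al. (2019) gave $(1+\varepsilon)$-approximations that, under mild norm assumptions, are fixed-parameter tractable in the *rank*. Theorem 1.2 shows that the corank behaves differently. Amsel et al. (2026) discuss the limits of SVD-based guarantees for Tucker and other tree formats.

The closest combinatorial problem is Min $k$-Vertex Cover, in which one deletes $k$ vertices while losing as few edges as possible. It has a $(1+\varepsilon)$-approximation in time $f(k,\varepsilon)$ times a fixed polynomial (Gupta et al., 2018; Manurangsi, 2018). Our reduction escapes these algorithms by using subspaces that are not spanned by coordinate vectors. It starts from the parameterized PCP theorem of Guruswami et al. (2024), and its gadget uses the elementary geometry of pairs of projections (Halmos, 1969).

The corank-one construction borrows two ideas from quantum complexity. One is to encode an assignment as a superposition checked by uniformity and consistency tests (Aaronson et al., 2009; Blier and Tapp, 2012). The other is to detect product structure through the purity of marginals (Harrow and Montanaro, 2013).

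Our algorithm is related to the covering-net method of Brandão and Harrow (2015) and to rounding by a lucky Gaussian sample (Ma et al., 2016). Its first step is a constructive form of Sudakov's covering bound, based on the standard error estimate for convex least squares (see Chatterjee, 2014). Its second step combines an energy argument in the style of Frieze and Kannan (1999) with Gaussian rounding. Barvinok and Rudelson (2022) study quadratic systems through the same parameter $\|\sum_iA_i^2\|$ that we use there.

## 2 Preliminaries

### 2.1 Notation

We write $X_{(n)}$ for the mode-$n$ unfolding of $\mathcal X$, and $G_n=X_{(n)}X_{(n)}^\top$. The product $\mathcal X\times_nU$ has mode-$n$ unfolding $UX_{(n)}$. An unmarked norm is the Euclidean norm for vectors and the operator norm for matrices. All projections are orthogonal.

### 2.2 Discarded Subspaces

Let $k_n=I_n-R_n$. We describe a solution by matrices $V_n\in\mathbb R^{I_n\times k_n}$ whose orthonormal columns span the discarded subspaces, and we set $Q_n=V_nV_n^\top$. With the optimal core, the error is

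$$\operatorname{err}(V)=\|\mathcal X\|_F^2-\|\mathcal X\times_1(I-Q_1)\cdots\times_N(I-Q_N)\|_F^2,$$

and $L(\mathcal X,\mathbf r)=\min_V\operatorname{err}(V)$ (Kolda and Bader, 2009, Section 4.2). The next three lemmas are proved in Appendix A.

**Lemma 2.1** (Error formula). *Let $\mathcal W_{mn}=\mathcal X\times_mV_m^\top\times_nV_n^\top$. Then*

$$\operatorname{err}(V)=\sum_n\operatorname{tr}(V_n^\top G_nV_n)-\sum_{m<n}\big\|\mathcal W_{mn}\times_1(I-Q_1)\cdots\times_{m-1}(I-Q_{m-1})\big\|_F^2 .$$

Our lower bounds use $N=3$ and $k_3=0$. They extend to larger $N$ by appending modes of size one. Given *slices* $K_i\in\mathbb R^{d_1\times d_2}$ and symmetric matrices $C_1,C_2$, define

$$\operatorname{cost}(P,Q)=\operatorname{tr}(PC_1)+\operatorname{tr}(QC_2)-\sum_i\operatorname{tr}(PK_iQK_i^\top).\tag{1}$$

Let $\kappa$ be its minimum over projections $P,Q$ of ranks $k_1,k_2$. If $C_1=\sum_iK_iK_i^\top$ and $C_2=\sum_iK_i^\top K_i$, then (1) is the error for the tensor with frontal slices $K_i$, by Lemma 2.1.

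**Lemma 2.2** (Block solutions). *Partition $[d_1]$ and $[d_2]$ into blocks. Suppose that $C_1,C_2$ are block diagonal and that each $K_i$ is supported on a single product of two blocks. Then $\kappa$ is attained by block-diagonal projections.*

**Lemma 2.3** (Padding). *Suppose that $C_1=\sum_iK_iK_i^\top+J_1J_1^\top$ and $C_2=\sum_iK_i^\top K_i+J_2J_2^\top$. Add an index $\bot$ to modes 1 and 2. Let $\mathcal X$ have the following frontal slices:*

- *every $K_i$;*
- *$ze_\bot^\top$ for every column $z$ of $J_1$, and $e_\bot z^\top$ for every column $z$ of $J_2$;*
- *$\lceil\operatorname{tr}C_1+\operatorname{tr}C_2\rceil$ copies of $e_\bot e_\bot^\top$.*

*Then $L(\mathcal X,\mathbf r)=\kappa$ for $\mathbf r=(I_1-k_1,I_2-k_2,I_3)$.*

### 2.3 Constraint Satisfaction

A 2-CSP has $\nu$ variables over an alphabet of size $q\ge2$, and $m$ constraints, each on two distinct variables. In *Gap-CSP*, every variable occurs in at least one and at most $\Delta$ constraints. The task is to distinguish satisfiable instances from *no-instances*, in which every assignment violates at least $\zeta m$ constraints.

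**Theorem 2.4.** *There are constants $\zeta>0$, $\Delta\ge3$ and $q_0$ such that the following hold.*

- **(a)** *For $q=q_0$, Gap-CSP is NP-hard. Under ETH it has no $2^{O(\nu^{1-\gamma})}$-time algorithm for any $\gamma>0$* (Dinur, 2007; Impagliazzo et al., 2001).
- **(b)** *Under ETH, Gap-CSP has no $f(\nu)q^{O(\nu^{1-\gamma})}$-time algorithm for any $\gamma>0$ and computable $f$* (Guruswami et al., 2024).

We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in the following form: for some constants $\zeta,\Delta,q$ and $\rho>0$, Gap-CSP has no $O(2^{\rho\nu})$-time algorithm.

In all these statements, bounded degree comes from the standard expander replacement (see Dinur, 2007). It preserves the alphabet and changes $m$ and $\zeta$ by constant factors. If the hypotheses are assumed for randomized algorithms, our lower bounds apply to randomized algorithms as well.

## 3 Lower Bounding the Dependence on the Corank

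### 3.1 Balance Gadget

For projections $A,P,Q,B$ on a common space with $AB=0$, define

$$F(A,P,Q,B)=\operatorname{tr}A+\operatorname{tr}B+8\big(\operatorname{tr}P+\operatorname{tr}Q-\operatorname{tr}AP-\operatorname{tr}PQ-\operatorname{tr}QB\big).$$

**Example.** Let $A,P,Q,B$ project onto the lines at angles $0^\circ,30^\circ,60^\circ,90^\circ$ in a plane. Each of the three overlaps is $3/4$, so $F=2+8(2-9/4)=0$. We also have $F=0$ when all four projections vanish.

**Key idea.** Discarding a line in $A$ pays for itself only if the line can be rotated gradually into an orthogonal partner in $B$. The gadget therefore tests whether $A$ and $B$ have equal rank. Since the overlaps enter $F$ with negative signs, this test can be written in the form (1).

**Lemma 3.1.** *We have*

$$F\ge\max\{|\operatorname{tr}A-\operatorname{tr}P|,\ |\operatorname{tr}P-\operatorname{tr}Q|,\ |\operatorname{tr}Q-\operatorname{tr}B|\}.$$

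*In particular, $F\ge0$, and $F\ge1$ if $A$ and $B$ have different ranks.*

*Proof.* Let $R=P-Q-\frac12(A-B)$, and let $T$ be the projection $I-A-B$. Expanding gives

$$F=4\|R\|_F^2+4\operatorname{tr}(PTP)+4\operatorname{tr}(QTQ).$$

Suppose that every unit vector $z$ in some subspace satisfies

$$4(z^\top Rz)^2+4z^\top PTPz\ge1.\tag{2}$$

Summing over an orthonormal basis shows that $F$ is at least the dimension of that subspace. We verify (2) on three subspaces.

- On $\operatorname{range}A\cap\ker P$, we have $z^\top Rz=-z^\top Qz-\frac12\le-\frac12$.
- On $\operatorname{range}P\cap\ker Q$, we have $z^\top Rz\ge\frac12$.
- On $\operatorname{range}P\cap\ker A$, put $t=z^\top Tz\in[0,1]$. Then $z^\top Rz\ge\frac12z^\top Bz=\frac12(1-t)$, and $(1-t)^2+4t\ge1$.

Their dimensions are at least $\operatorname{tr}A-\operatorname{tr}P$, $\operatorname{tr}P-\operatorname{tr}Q$ and $\operatorname{tr}P-\operatorname{tr}A$, respectively. Exchanging $(A,P)$ with $(B,Q)$ preserves $F$ and gives the other three bounds. ∎

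### 3.2 Construction

**Definition 3.2** (Counting construction). Fix a Gap-CSP instance. Let $\lambda=7\Delta$, $k_1=\nu+4m$ and $k_2=4m$.

- **Items.** The mode-1 items are the variable–label pairs $(x,a)$ and one *anchor* for each constraint $e$. The mode-2 items are the pairs $(e,\sigma)$, where $\sigma$ is a satisfying assignment to the two variables of $e$.

- **Tests.** A test $j$ consists of a set $\mathcal A_j$ of mode-2 items and a set $\mathcal B_j$ of mode-1 items. Each constraint $e$ has one test comparing all items $(e,\sigma)$ with the anchor of $e$. For each variable $x$ of $e$ and each label $a$, it also has a test comparing $\{(e,\sigma):\sigma(x)=a\}$ with $\{(x,a)\}$. Let $\deg(u)\le\Delta$ count the tests containing item $u$.

- **Indices.** Each of the two modes is indexed by its own items and by the *test indices* $(j,u)$ with $u\in\mathcal A_j\cup\mathcal B_j$.

- **Slices.** For each test $j$, take eight copies of each of the matrices
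$$e_{(j,u)}e_u^\top\ \ (u\in\mathcal A_j),\qquad\sum_{u\in\mathcal A_j\cup\mathcal B_j}e_{(j,u)}e_{(j,u)}^\top,\qquad e_ue_{(j,u)}^\top\ \ (u\in\mathcal B_j).$$

- **Costs.** The matrices $C_1,C_2$ are diagonal. Their entries are $\lambda+8$ at test indices, $\lambda$ at anchors, and $\lambda+\deg(u)$ at all other items $u$.

The matrices $\sum_iK_iK_i^\top$ and $\sum_iK_i^\top K_i$ are diagonal. Their entries are at most $16$ at test indices and equal $8\deg(u)$ at items. Subtracting them from $C_1$ and $C_2$ therefore leaves nonnegative integer diagonal matrices. Lemma 2.3 applies with standard basis vectors as the columns of $J_1,J_2$. It yields a $\{0,1\}$-tensor $\mathcal X$ of size $(mq)^{O(1)}$ with $L(\mathcal X,\mathbf r)=\kappa$.

### 3.3 Error Analysis

**Lemma 3.3.** *Let $\kappa_0=\lambda(k_1+k_2)-m$. If the CSP is satisfiable, then $\kappa=\kappa_0$. If it is a no-instance, then $\kappa\ge\kappa_0+\zeta m$.*

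*Proof.* Make each item its own block, and group the indices of each test into a block. By Lemma 2.2, we may assume that $P$ and $Q$ are block diagonal. Each item is then either discarded or kept.

Let $P_j,Q_j$ be the blocks of test $j$, acting on $\mathbb R^{\mathcal A_j\cup\mathcal B_j}$. On this space, let $A_j$ and $B_j$ be the coordinate projections onto the discarded items of $\mathcal A_j$ and $\mathcal B_j$. Then $A_jB_j=0$. The three types of slices contribute $8\operatorname{tr}A_jP_j$, $8\operatorname{tr}P_jQ_j$ and $8\operatorname{tr}Q_jB_j$ to the last sum in (1). Hence

$$\operatorname{cost}(P,Q)=\kappa_0+\#\{\text{kept anchors}\}+\sum_jF(A_j,P_j,Q_j,B_j).\tag{3}$$

In particular, $\kappa\ge\kappa_0$.

Given a satisfying assignment, discard all anchors and all items that agree with it. Exactly $3m$ tests have $\operatorname{rank}A_j=\operatorname{rank}B_j=1$, and the others have $A_j=B_j=0$. Choose $P_j,Q_j$ as in the example. The total ranks are $\nu+m+3m=k_1$ and $m+3m=k_2$, and the cost is $\kappa_0$.

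Conversely, take any block-diagonal solution. Assign label $a$ to $x$ if $(x,a)$ is the only discarded item of $x$, and assign the other variables arbitrarily. Suppose that the anchor of $e$ is discarded and that every test of $e$ has $\operatorname{rank}A_j=\operatorname{rank}B_j$. The first test shows that exactly one item $(e,\sigma)$ is discarded. The other tests show that our assignment agrees with $\sigma$, so it satisfies $e$.

Thus every violated constraint has a kept anchor or an unbalanced test. By Lemma 3.1, each such constraint adds at least $1$ to (3). ∎

### 3.4 Proof of Theorem 1.2

Since $\nu\le2m$, we have $\kappa_0\le70\Delta m$. By Lemma 3.3, a $(1+c)$-approximation with $c=\zeta/(71\Delta)$ decides Gap-CSP. The reduction takes polynomial time, so Theorem 2.4(a) gives the first claim.

Moreover, $k=\nu+4m=O(\nu)$ and $S=(\nu q)^{O(1)}$. A running time of $f(k)S^{O(k^{1-\gamma})}$ would therefore contradict Theorem 2.4(b). ∎

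*Proof of Corollary 1.3.* Append zero frontal slices, raising $R_3$ along with $I_3$, until the new size $S'$ satisfies $h(S')\ge k$. This preserves the optimum and the corank. Also, $S'\le2S+g(k)$ for a computable function $g$. A polynomial-time algorithm would thus give running time $f(k)S^{O(1)}$, contradicting Theorem 1.2. ∎

## 4 Extension to Corank One

With corank one, a single discarded vector must encode the entire assignment. We use a tensor product of short vectors, each of which stores the labels of $b$ variables. This stores $\nu$ labels in dimension $2^{O(\nu\log b/b)}$, while the gap shrinks only by a factor of order $b^2$.

Throughout this section, $q,\Delta,\zeta$ are constants, and implied constants may depend on them.

### 4.1 Product Construction

Fix $2\le b\le\nu$. Add fewer than $b$ unconstrained variables so that $\nu=Mb$, and split the variables into $M$ groups of size $b$. In a no-instance, every assignment now violates at least $\zeta\nu/4$ constraints.

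Call a pair $(x,a)$ a *literal*, and let $\mathcal I_j$ be the set of $qb$ literals of group $j$. Two distinct literals *conflict* if they have the same variable or together violate a constraint. Each literal has $O(1)$ conflicts.

**Definition 4.1** (Product construction). Both modes are the space $\bigotimes_{j=1}^M\mathbb R^{\mathcal I_j}$, and $k_1=k_2=1$. A superscript $(j)$ means that a matrix acts on factor $j$. Put $E_{\alpha\beta}=e_\alpha e_\beta^\top$.

- **Slices.** Take $M$ copies of the identity. For each $j$, also take $E^{(j)}_{\alpha\beta}$ for every nonconflicting ordered pair $\alpha,\beta\in\mathcal I_j$, including $\alpha=\beta$.

- **Costs.** Let $\Pi_j=(I_b-\frac1b\mathbf 1\mathbf 1^\top)\otimes\frac1q\mathbf 1\mathbf 1^\top$, which is a projection on $\mathbb R^{\mathcal I_j}$. Set $C_1=C_2=M(qb+1)I+H$, where
$$H=\sum_j\Pi_j^{(j)}+\sum_{j<l}\ \sum_{\substack{\alpha\in\mathcal I_j,\ \beta\in\mathcal I_l\\ \text{in conflict}}}E^{(j)}_{\alpha\alpha}E^{(l)}_{\beta\beta}.$$

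The matrix $\sum_iK_iK_i^\top=\sum_iK_i^\top K_i$ is diagonal, with integer entries at most $M(qb+1)$. Each projection $\Pi_j^{(j)}$ is the sum of the outer products of its columns. Lemma 2.3 therefore applies and gives a tensor whose entries are multiples of $1/(qb)$. Its size and construction time are

$$(qb)^{O(M)}\,\mathrm{poly}(\nu)=2^{O(\nu\log b/b)}.\tag{4}$$

### 4.2 Error Analysis

Write $P=uu^\top$ and $Q=vv^\top$ for unit vectors $u,v$. View $u$ and $v$ as order-$M$ tensors, with mode-$j$ unfoldings $U_j$ and $V_j$. Since $u^\top E^{(j)}_{\alpha\beta}v=(U_jV_j^\top)_{\alpha\beta}$, we have $\operatorname{cost}(P,Q)=2q\nu+\xi$, where

$$\begin{aligned}\xi={}&u^\top Hu+v^\top Hv+M\big(1-\langle u,v\rangle^2\big)\\&+\sum_j\big(1-\|U_jV_j^\top\|_F^2\big)+\sum_j\sum_{\substack{\alpha,\beta\in\mathcal I_j\\ \text{in conflict}}}(U_jV_j^\top)_{\alpha\beta}^2 .\end{aligned}\tag{5}$$

Every term in (5) is nonnegative. We first replace $u$ by a product vector.

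**Lemma 4.2.** *There are unit vectors $\psi_j\in\mathbb R^{\mathcal I_j}$ such that, writing $\psi(\alpha)$ for the entry at literal $\alpha$,*

$$\sum_{\alpha,\beta\text{ in conflict}}\psi(\alpha)^2\psi(\beta)^2+\sum_j\|\Pi_j\psi_j\|^2=O(\xi).\tag{6}$$

*Proof.* Let $\psi_j$ be a top eigenvector of $U_jU_j^\top$, with eigenvalue $1-\delta_j$. Since $\|U_jV_j^\top\|_F^2\le\|U_j\|^2=1-\delta_j$, we have $\sum_j\delta_j\le\xi$. Also,

$$\|\Pi_j\psi_j\|^2\le u^\top\Pi_j^{(j)}u+\delta_j,$$

which bounds the second sum in (6).

*Conflicts within a group.* Choose the sign of $v$ so that $\langle u,v\rangle\ge0$. Then $M\|u-v\|^2\le2\xi$. Comparing both matrices with $U_jU_j^\top$ gives

$$\|\psi_j\psi_j^\top-U_jV_j^\top\|_F\le2\delta_j+\|u-v\|.$$

The squares of these bounds sum to $O(\xi)$. Together with the last sum in (5), this shows that conflicts within groups contribute $O(\xi)$ to (6).

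*Conflicts between groups.* Let $r_j=u-(\psi_j\psi_j^\top)^{(j)}u$. For $\alpha\in\mathcal I_j$, let $\eta_\alpha=\|E^{(j)}_{\alpha\alpha}r_j\|^2$, so that $\sum_{\alpha\in\mathcal I_j}\eta_\alpha=\delta_j$.

Fix $\alpha\in\mathcal I_j$ and $\beta\in\mathcal I_l$ with $j\ne l$. Write $u[y,z]$ for the contraction of $u$ with $y$ in factor $j$ and $z$ in factor $l$. Then

$$u[e_\alpha,e_\beta]=\psi(\alpha)\psi(\beta)\,u[\psi_j,\psi_l]+\psi(\alpha)\,r_l[\psi_j,e_\beta]+r_j[e_\alpha,e_\beta].$$

Projections on different factors commute, so $\|u[\psi_j,\psi_l]\|^2\ge1-\delta_j-\delta_l$. It follows that

$$\psi(\alpha)^2\psi(\beta)^2\le3\big(\|u[e_\alpha,e_\beta]\|^2+\eta_\alpha+\eta_\beta\big)+\delta_j\psi(\alpha)^2+\delta_l\psi(\beta)^2.$$

Each literal has $O(1)$ conflicts. Summing over the conflicts between groups therefore gives $O(u^\top Hu+\sum_j\delta_j)=O(\xi)$. ∎

**Lemma 4.3.** *If the CSP is satisfiable, then $\kappa=2q\nu$. If it is a no-instance, then $\kappa\ge(1+c_1/b^2)\,2q\nu$, for a constant $c_1>0$.*

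*Proof.* For a satisfying assignment $\sigma$, let $\psi_j=b^{-1/2}\sum_xe_{(x,\sigma(x))}$, where $x$ ranges over group $j$. Taking $u=v=\bigotimes_j\psi_j$ makes every term in (5) vanish.

For the second claim, suppose that the left side of (6) is at most $\theta\nu/b^2$, where $\theta\in(0,1)$. We construct an assignment that violates $O(\sqrt\theta\,\nu)$ constraints.

Put $z=\sqrt b\,\psi$ and $t_x=\sum_az(x,a)$. Let $\bar t_j$ be the mean of $t_x$ over group $j$. By the definition of $\Pi_j$,

$$\sum_{\alpha,\beta\text{ in conflict}}z(\alpha)^2z(\beta)^2\le\theta\nu,\qquad\sum_j\sum_{x\in\text{group }j}(t_x-\bar t_j)^2\le q\theta\nu.\tag{7}$$

The squared entries of $z$ sum to $b$ in each group. Expanding $\sum_xt_x^2$ in two ways gives

$$b\,|1-\bar t_j^{\,2}|\le\sum_{x\in\text{group }j}\Big((t_x-\bar t_j)^2+\sum_{a\ne a'}|z(x,a)z(x,a')|\Big).$$

By (7) and Cauchy–Schwarz, the sum of the right sides over all groups is $O(\sqrt\theta\,\nu)$. Hence all but $O(\sqrt\theta\,\nu)$ variables satisfy both $|\bar t_j|\ge3/4$ and $|t_x-\bar t_j|\le1/4$, where $j$ is the group of $x$. Call these variables *good*.

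A good variable has $|t_x|\ge1/2$, so we can give it a label $a$ with $|z(x,a)|\ge1/(2q)$. Label the other variables arbitrarily. A violated constraint between good variables produces a conflict of weight at least $(2q)^{-4}$ in (7). Each conflict arises from at most $\Delta$ constraints, so there are $O(\theta\nu)$ such violations. The remaining variables occur in $O(\sqrt\theta\,\nu)$ constraints.

For a small enough constant $\theta$, the total is below $\zeta\nu/4$, which is impossible in a no-instance. Lemma 4.2 then gives $\xi=\Omega(\nu/b^2)$ for all $u,v$. ∎

### 4.3 Proof of Theorem 1.4

By Lemma 4.3, a $(1+\varepsilon)$-approximation decides Gap-CSP whenever $\varepsilon\le c_1/(2b^2)$.

For the first claim, take $b=\lfloor\sqrt{c_1/(2\varepsilon)}\rfloor$. By (4), the reduction and the assumed algorithm together take time $2^{O(\nu\log b/b)}+2^{O(c'\nu)}$. For small enough $\varepsilon$ and $c'$, this is $O(2^{\rho\nu})$, contradicting Gap-ETH.

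For the second claim, take $b=\lceil\nu^\gamma\rceil$ and $\varepsilon=c_1/(2b^2)$. Choose $\gamma>0$ so small that the factor $2^{\mathrm{poly}(1/\varepsilon)}$ is $2^{O(\sqrt\nu)}$. The total time is $2^{O(\sqrt\nu+\nu b^{2a-1}\log b)}$. Since $a<1/2$, this contradicts Theorem 2.4(a). ∎

## 5 A Nearly Matching Algorithm

**Key idea.** The optimal matrices $V_n$ have too many entries to guess. Their pairwise contractions $\mathcal W_{mn}$, however, lie in a set of small Gaussian width. We guess the contractions and then find matrices that approximately reproduce them.

### 5.1 Quadratic Maps

Let $A_1,\dots,A_p$ be symmetric $d\times d$ matrices. Suppose we know $s,w\ge1$ such that

$$\sum_iA_i^2\preceq s^2I,\qquad\mathbb E\Big\|\sum_ig_iA_i\Big\|\le w,$$

where $g$ is a standard Gaussian vector. Write

$$\Phi(Z)=(\operatorname{tr}A_iZ)_i,\qquad\Phi(z,z')=(z^\top A_iz')_i,\qquad\Phi(z)=\Phi(z,z).$$

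Let $\mathcal D=\{Z\succeq0:\operatorname{tr}Z\le1\}$. Since $\|\Phi(z,z')\|\le s\|z\|\|z'\|$, we have $\|\Phi(Z)\|\le s$ on $\mathcal D$.

We use the duality-gap guarantee of the Frank–Wolfe method (Jaggi, 2013, Theorem 2), applied to $\frac12\|\Phi(Z)-y\|^2+\frac12\theta^2\|Z\|_F^2$. For any $y$, $\theta\ge0$ and $\eta>0$, it uses $O(1+(s^2+\theta^2)/\eta)$ eigendecompositions to find $Z\in\mathcal D$ with

$$\langle\Phi(Z)-y,\ \Phi(Z)-\Phi(Z')\rangle+\theta^2\langle Z,Z-Z'\rangle\le\eta\quad\text{for all }Z'\in\mathcal D.\tag{8}$$

In the next two lemmas, $\delta\in(0,1)$, and $z^*$ is a fixed unknown vector with $\|z^*\|\le1$. Both procedures take time $\mathrm{poly}(d,p,s/\delta)$.

**Lemma 5.1** (Guessing the image). *We can sample $y$ such that $\|y-\Phi(z^*)\|\le\delta$ with probability at least $(\delta/2s)^2\exp(-O(w^2/\delta^2))$.*

*Proof.* Start with $y=0$ and $R=s$. While $R>\delta$, perform the following round:

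1. Draw $y'\sim\mathcal N(y,\sigma^2I)$, where $\sigma=R^2/(16w)$.
2. Find $Z$ satisfying (8) with target $y'$, $\theta=0$ and $\eta=R^2/8$.
3. Set $y\gets\Phi(Z)$ and $R\gets R/2$.

Put $y^*=\Phi(z^*)$. Initially $\|y-y^*\|\le R$, and we bound the probability that a round preserves this inequality. Let $h(x)=\max_{Z'\in\mathcal D}\langle x,\Phi(Z')-y^*\rangle$. Then $h\ge0$ and $\mathbb E\,h(g)\le w$. Taking $Z'=z^*z^{*\top}$ in (8) gives

$$\|\Phi(Z)-y^*\|^2\le R^2/8+h(y'-y^*).$$

The round therefore succeeds if $h(y'-y^*)\le R^2/8=2\sigma w$.

By Markov's inequality, this event has probability at least $1/2$ under $\mathcal N(y^*,\sigma^2I)$. The density of that distribution with respect to $\mathcal N(y,\sigma^2I)$ has second moment $\exp(\|y-y^*\|^2/\sigma^2)$. By Cauchy–Schwarz, the actual success probability is at least $\frac14\exp(-256w^2/R^2)$.

There are at most $\log_2(2s/\delta)$ rounds, and the values $R^{-2}$ sum to $O(\delta^{-2})$. Multiplying the success probabilities proves the claim. ∎

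**Lemma 5.2** (Finding a preimage). *Suppose we are given $y$ with $\|y-\Phi(z^*)\|\le\delta$, and a matrix $\Lambda$ with $\|\Lambda\|_F\le s$. We can sample $z$ such that, with probability at least $\exp(-\mathrm{poly}(s/\delta))$,*

$$\|\Phi(z)-\Phi(z^*)\|=O(\delta)\quad\text{and}\quad\|\Lambda(z-z^*)\|=O(\delta).$$

*Proof.* Let $\theta=s^2/\delta$, and start with $\mu=0$. In each round, find $Z$ satisfying (8) with target $y-\Phi(\mu)$ and $\eta=\delta^2$. Form

$$T=\theta^2Z+\sum_iA_i\mu\mu^\top A_i+\Lambda^\top\Lambda.$$

Then flip a fair coin to choose one of two actions.

- **Move:** draw $x\sim\mathcal N(0,T)$ and set $\mu\gets\mu+\delta x/(60\theta^2)$.
- **Stop:** draw $x\sim\mathcal N(0,Z)$ and output $z=\mu+x$.

The procedure gives up after $\lceil60\theta^2/\delta^2\rceil+1$ rounds.

Let $r=z^*-\mu$, and suppose that $\|r\|\le1$, as holds initially. Then $\|\mu\|\le2$ and $\operatorname{tr}T\le\theta^2+5s^2\le6\theta^2$. Moreover,

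$$r^\top Tr=\theta^2r^\top Zr+\|\Phi(\mu,r)\|^2+\|\Lambda r\|^2.$$

**Case 1** ($r^\top Tr>\delta^2$). In a move, $\langle x,r\rangle\ge\delta$ with probability at least $0.15$, and $\|x\|^2\le60\theta^2$ with probability at least $0.9$. When both hold, $\|r\|^2$ decreases by at least $\delta^2/(60\theta^2)$. Including the coin flip, such a move occurs with probability at least $1/40$.

**Case 2** ($r^\top Tr\le\delta^2$). Define

$$e=\Phi(\mu)+\Phi(Z)-y,\qquad e^*=\Phi(\mu)+\Phi(r)-y=\Phi(z^*)-y-2\Phi(\mu,r).$$

Then $\|e^*\|\le3\delta$. Taking $Z'=rr^\top$ in (8) gives

$$\|e\|^2+\theta^2\|Z\|_F^2\le3\delta\|e\|+2\delta^2.$$

Hence $\|e\|\le4\delta$ and $\|Z\|\le3\delta/\theta=3\delta^2/s^2$. For $x\sim\mathcal N(0,Z)$,

$$\begin{aligned}\mathbb E\|\Phi(\mu,x)\|^2&=\sum_i\mu^\top A_iZA_i\mu\le4s^2\|Z\|,\\ \mathbb E\|\Phi(x)-\Phi(Z)\|^2&=2\sum_i\operatorname{tr}(A_iZA_iZ)\le2s^2\|Z\|,\\ \mathbb E\|\Lambda x\|^2&\le s^2\|Z\|.\end{aligned}$$

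By Markov's inequality, all three norms are $O(\delta)$ with probability at least $1/2$. Stopping then succeeds, because

$$\Phi(z)-y=e+2\Phi(\mu,x)+\big(\Phi(x)-\Phi(Z)\big),\qquad\Lambda(z-z^*)=\Lambda x-\Lambda r.$$

Successful moves preserve $\|r\|\le1$, and at most $60\theta^2/\delta^2$ of them can occur before Case 2 holds. The overall success probability is therefore at least $\frac14\,40^{-60\theta^2/\delta^2}$. ∎

### 5.2 The Quadratic Map of a Tensor

From now on, implied constants may depend on $N$. Run HOSVD first, and return its output if its error is zero. Otherwise, scale $\mathcal X$ so that this error equals $1$. By Theorem 1.1, $1/N\le L(\mathcal X,\mathbf r)\le1$.

Parametrize arbitrary matrices $V_n\in\mathbb R^{I_n\times k_n}$ as

$$V_n=\sqrt{2N}\,D_nU_n,\qquad D_n=(G_n+I/k)^{-1/2},$$

and let $z$ list the entries of $U_1,\dots,U_N$. Modes with $k_n=0$ contribute no entries. An optimal solution $V^*$ satisfies

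$$\operatorname{tr}(V_n^{*\top}G_nV_n^*)=\|\mathcal X\times_nQ_n^*\|_F^2\le\operatorname{err}(V^*)\le1.$$

Consequently, its parameter vector has $\|z^*\|\le1$, and $\|\mathcal W^*_{mn}\|_F\le1$.

Let $\Phi(z)$ list the entries of all $\mathcal W_{mn}$ with $m<n$, the entries of all $V_n^\top V_n$, and the numbers $\operatorname{tr}(V_n^\top G_nV_n)$. Each is a quadratic form in $z$. To bound the width, we use the following known estimate.

**Fact 5.3.** *Let the real matrices $K_i$ have at most $d$ rows and columns, with $\|\sum_iK_iK_i^\top\|\le\sigma^2$ and $\|\sum_iK_i^\top K_i\|\le\sigma^2$. Let the $\Gamma_i$ be independent standard Gaussian matrices of a common shape, with at most $k$ rows and columns. Then*

$$\mathbb E\Big\|\sum_iK_i\otimes\Gamma_i\Big\|^2=O\big(\sigma^2(k+\log d)\big).$$

This follows from Haagerup and Thorbjørnsen (1999, Theorem 3.3). Let $\sigma=1$ and $Y=\sum_iK_i\otimes Y_i$, where the $Y_i$ are independent complex Gaussian $k\times k$ matrices with entry variance $1/k$. Their theorem states that $\mathbb E\exp(tY^*Y)\preceq\exp(4t+4t^2/k)I$ for $0\le t\le k/2$. Taking traces at $t=k/2$ and applying Jensen's inequality gives $k\,\mathbb E\|Y\|^2\le6k+2\log(dk)$. Passing to real parts and submatrices gives the fact.

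**Lemma 5.4.** *For this map $\Phi$, we can take $s=O(k^2)$ and $w^2=O(k\log S+k^6)$.*

*Proof.* We have $D_n^2\preceq kI$ and $D_nG_nD_n\preceq I$. The coordinates outside the $\mathcal W_{mn}$ are therefore given by $O(k^2)$ matrices of norm $O(k)$. They contribute $O(k^4)$ to $s^2$ and $O(k^3)$ to $w$.

Fix $m<n$. Let $X_i$ range over the $I_m\times I_n$ slices of $\mathcal X$, and put $K_i=D_mX_iD_n$. Then

$$\sum_iK_iK_i^\top\preceq kD_mG_mD_m\preceq kI,$$

and likewise $\sum_iK_i^\top K_i\preceq kI$. The symmetric matrix of each entry of $\mathcal W_{mn}$ has two nonzero blocks, namely $NK_i\otimes e_ae_b^\top$ and its transpose. These matrices contribute $O(k^2)$ to $s^2$. Their Gaussian sum has norm $N\|\sum_iK_i\otimes\Gamma_i\|$, so Fact 5.3 bounds their contribution to $w$ by $O(\sqrt{k(k+\log S)})$. ∎

### 5.3 Proof of Theorem 1.5

Let $\delta=\varepsilon/C$, for a sufficiently large constant $C$ depending on $N$. One trial consists of the following steps.

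1. Sample $y$ using Lemma 5.1. Let $\mathcal Y_{mn}$ be its part corresponding to $\mathcal W_{mn}$.
2. Let $\Lambda$ be the linear map $z\mapsto(\mathcal Y_{mn}\times_lV_l^\top)_{l<m<n}$.
3. Sample $z$ using Lemma 5.2, and form the matrices $V_n$.
4. Replace each $V_n$ by $V_n(V_n^\top V_n)^{-1/2}$. Abandon the trial if this is undefined.

Suppose that step 1 succeeds. Then $\|\mathcal Y_{mn}\|_F\le2$. Since $\|D_l\|^2\le k$ and $V_l$ has at most $k$ columns, we get $\|\Lambda\|_F^2=O(k^2)$. We may thus assume $\|\Lambda\|_F\le s$.

Suppose that step 3 also succeeds. Then $\|V_n^\top V_n-I\|_F=O(\delta)$, and each of

$$\|\mathcal W_{mn}-\mathcal Y_{mn}\|_F,\qquad\big|\operatorname{tr}(V_n^\top G_nV_n)-\operatorname{tr}(V_n^{*\top}G_nV_n^*)\big|,\qquad\|\mathcal Y_{mn}\times_l(V_l-V_l^*)^\top\|_F\tag{9}$$

is $O(\delta)$. Step 4 multiplies each $V_n$ on the right by a matrix within $O(\delta)$ of the identity in operator norm. The Frobenius norms of $\mathcal W_{mn}$, $G_n^{1/2}V_n$ and $\mathcal Y_{mn}\times_lV_l^\top$ are $O(1)$, so the quantities in (9) remain $O(\delta)$.

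We now compare $\operatorname{err}(V)$ with $\operatorname{err}(V^*)$ using Lemma 2.1. The trace terms differ by $O(\delta)$. Replacing both $\mathcal W_{mn}$ and $\mathcal W_{mn}^*$ by $\mathcal Y_{mn}$ changes the other terms by $O(\delta)$.

It remains to exchange $Q_l$ for $Q_l^*$, one mode $l<m$ at a time. Let $\mathcal Y'$ be $\mathcal Y_{mn}$ after the projections in the other modes. Then

$$\|\mathcal Y'\times_l(I-Q_l)\|_F^2=\|\mathcal Y'\|_F^2-\|\mathcal Y'\times_lV_l^\top\|_F^2,$$

and the same identity holds for $V_l^*$. Projections in other modes cannot increase the last norm in (9), so each exchange costs $O(\delta)$. Therefore

$$\operatorname{err}(V)\le L(\mathcal X,\mathbf r)+O(\delta)\le(1+\varepsilon)L(\mathcal X,\mathbf r).$$

By Lemmas 5.1, 5.2 and 5.4, a trial takes time $\mathrm{poly}(S,k/\varepsilon)$ and succeeds with probability at least

$$p_0=2^{-\mathrm{poly}(k/\varepsilon)}S^{-O(k/\varepsilon^2)}.$$

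Run $\lceil2/p_0\rceil$ independent trials and keep the one with the least error. Orthonormal bases for the orthogonal complements of its discarded subspaces are the required factor matrices. ∎

## 6 Conclusion

For fixed order and bounded corank, the factor $N$ lost by HOSVD, ST-HOSVD and HOOI can be reduced to $1+\varepsilon$ in randomized polynomial time, in real arithmetic. For $N\ge3$ and small fixed $\varepsilon$, an exponent linear in the corank suffices, and a nearly linear exponent is necessary under ETH. Our results do not determine the best polynomial-time ratio for unrestricted corank.

They also leave a question about corank one. Under Gap-ETH, the optimal exponent of $S$ lies between $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ and $O(\varepsilon^{-2})$. What is the correct power of $1/\varepsilon$?

## A Appendix

### A.1 Proof of Lemma 2.1

For $x\in\{0,1\}^N$,

$$1-\prod_n(1-x_n)=\sum_nx_n-\sum_{m<n}x_mx_n\prod_{l<m}(1-x_l).$$

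Both sides vanish at $x=0$. If $x$ has $t\ge1$ ones, the last sum pairs the first one with each later one, and so equals $t-1$.

The maps $\mathcal T\mapsto\mathcal T\times_nQ_n$ are commuting projections, so they satisfy the same identity. Evaluate the resulting quadratic forms at $\mathcal X$, and use $\|\mathcal T\times_nQ_n\|_F=\|\mathcal T\times_nV_n^\top\|_F$. ∎

### A.2 Proof of Lemma 2.2

The cost depends only on the diagonal blocks of $P$ and $Q$, and it is affine in each argument. Take an optimal pair and delete the off-diagonal blocks of $P$. The resulting matrix has eigenvalues in $[0,1]$ that sum to the integer $k_1$. Such a vector of eigenvalues is a convex combination of $\{0,1\}$-vectors with $k_1$ ones.

Diagonalizing within each block therefore expresses this matrix as a convex combination of block-diagonal projections of rank $k_1$. One of them has cost at most $\kappa$. Repeat the argument for $Q$. ∎

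### A.3 Proof of Lemma 2.3

Apply Lemma 2.2 to the error of $\mathcal X$, with blocks $\{\bot\}$ and its complement in each mode. There is then an optimal solution in which each mode either discards $e_\bot$ or keeps it entirely.

If either mode discards $e_\bot$, all copies of $e_\bot e_\bot^\top$ are lost. The error is then at least $\operatorname{tr}C_1+\operatorname{tr}C_2\ge\kappa$.

Otherwise, the slices $ze_\bot^\top$ and $e_\bot z^\top$ contribute $z^\top Pz$ and $z^\top Qz$ to the error, respectively. The total error is exactly (1), whose minimum is $\kappa$. ∎
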